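\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{Proof}{\par\medskip\noindent{\em Proof.}\ }{\hfill$\square$\par\medbreak}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\din}{d_{\rm in}}
\newcommand{\dout}{d_{\rm out}}
\newcommand{\gen}{\varepsilon_{\rm gen}}

\title{Sharp generalization error bounds for two-layer neural networks without independent test data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
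We determine the worst-case generalization error of a two-layer neural network trained by the stochastic gradient method with an unbounded Lipschitz loss, when the $n$ test samples may depend arbitrarily on the training data. Nguwi and Privault bounded this error by $O(n^{-1/(\din+\dout)})$, where $\din$ and $\dout$ are the input and output dimensions. We show that the exact rate is $\min(1,\sqrt{\dout/n})$, and that full-batch gradient descent attains it. Under mild conditions on the learning rates, our upper and lower bounds also match, up to universal constants, in the width, the regularization parameter and the training time. The output dimension drops out if the output layer is frozen. For radial losses and small learning rates it also drops out when both layers are trained, and the bound is then uniform in time.
\end{abstract}

\section{Introduction}
A generalization bound is called a priori if it can be evaluated from the architecture and the hyperparameters alone. Such bounds were recently obtained by Nguwi and Privault \cite{NP} for two-layer networks, with loss and activation functions that need not be bounded or have Lipschitz derivatives. The purpose of this paper is to find the best possible bound of this kind.

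Let $Z=(Z_i)_{1\le i\le n}=(X_i,Y_i)_{1\le i\le n}$ be an i.i.d.\ sample from a distribution $\rho$ on $\real^{\din}\times\real^{\dout}$, let $l$ be a loss function, and let
$$
f(x,v,w)=w^\top\sigma(v^\top x),\qquad v\in\real^{\din\times d},\quad w\in\real^{d\times\dout},
$$
be a network of width $d$. The Stochastic Gradient Method (SGM), run for $T$ steps with learning rates $\eta(t)$ and regularization parameter $\lambda$, returns weights $(V(T),W(T))$ whose generalization error is
\begin{equation}\label{gen}
\gen:=\int l(f(x,V(T),W(T)),y)\,\rho(dx,dy)-\frac1n\sum_{i=1}^n l(f(X_i,V(T),W(T)),Y_i).
\end{equation}
If $Z$ is independent of the training data, then $\E|\gen|=O(n^{-1/2})$ by \cite[Proposition~4.1]{NP}. In general, and in particular when the network is trained on $Z$, \cite[Proposition~5.1]{NP} gives a bound of order
\begin{equation}\label{old}
\bigg(1+(\din+d)\prod_{t=0}^{T-1}(1+(1-\lambda)\eta(t))^2\bigg)\,n^{-1/(\din+\dout)}.
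\end{equation}

The exponent of $n$ in \eqref{old} can already be improved by norm-based uniform convergence. The rate $n^{-1/2}$ is known for homogeneous activations \cite{NTS,GRS}, and up to logarithms for Lipschitz activations \cite{VSS}. Bounds in terms of the distance to the initialization were obtained in \cite{MS} for smooth activations, and in \cite{DG,LX} for Lipschitz activations with logarithmic factors in the width; see \cite{Sh} for deeper networks. The closest result is \cite[Theorem~1]{LX}. It covers vector outputs, at the price of a factor $\sqrt{\dout}$ times the Frobenius norm of the whole output layer. These results concern balls of weights. They do not tell how large the error of the SGM itself can be, nor whether it has to grow with $\dout$ or with $T$.

Our main result, Propositions~\ref{upper} and~\ref{lower}, answers these questions. If both layers are trained, with $\eta(t)\le1/(1+\lambda)$ and $\sum_{t<T}\eta(t)\ge1$, then
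\begin{equation}\label{main}
\sup\E|\gen|\ \asymp\ \frac1{\sqrt n}+\Big(1+\frac d{\dout}\Big)\min\bigg(1,\sqrt{\frac{\dout}n}\bigg)\prod_{t=0}^{T-1}(1+(1-\lambda)\eta(t))^2 .
\end{equation}
Here $\asymp$ hides only universal constants, and the supremum is over the distributions, losses, activations and training batches allowed by Assumption~\ref{A1}. The input dimension plays no role, and there is no logarithmic factor. The upper bound holds for all schedules with $\eta(t)\le 1/\lambda$, and comes with a deviation inequality.

The lower bound in \eqref{main} uses a training batch chosen adversarially as a function of $Z$, and a loss whose Lipschitz constant is controlled in the prediction only. In Proposition~\ref{GD} we show that neither feature is needed for the rate. For every fixed width and positive schedule with $T\ge2$, ordinary gradient descent on $Z$ has an error of order $\min(1,\sqrt{\dout/n})$ in an example satisfying all assumptions of \cite{NP}. Hence the dimension-free rate for independent samples does not extend to dependent ones.

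We also identify two cases in which it does extend. If the output layer is frozen, Proposition~\ref{upper}-$(a)$ gives an explicit bound that is at most $\sqrt{2\pi}$ times the bound proved in \cite{NP} under independence. If the loss is a nondecreasing function of the Euclidean error, as are the absolute error and the Huber loss, and the learning rates are small, Proposition~\ref{uniform} gives a bound free of $\din$ and $\dout$ with both layers trained. This bound stays finite as $T\to\infty$ for constant learning rates, whereas \eqref{old} grows exponentially for $\lambda<1$. Unlike the time-uniform bounds of \cite{FR}, it needs neither injected noise nor Lipschitz gradients.

Our lower bounds borrow ideas from stochastic convex optimization. Losses built from maxima over a code are due to \cite{Fe}, and storing the sample in the iterates of a gradient method is used in \cite{AKL,KLMS,Li}. The need for a number of samples linear in the output dimension was shown in \cite{SK} for empirical risk minimizers among linear predictors. The additional difficulty here is that the initialization is random, is unknown to the loss function, and is much larger than the sample-dependent part of a gradient.

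We proceed as follows. Section~\ref{s2} contains the Gaussian tools and the assumptions. Moment bounds for the SGM are derived in Section~\ref{s3}, and complexity bounds in Section~\ref{s4}. They are combined into error bounds in Section~\ref{s5}. The lower bounds are proved in Section~\ref{s6}.

\section{Preliminaries and notation}\label{s2}
We write $|\cdot|$ for the Euclidean norm, $(e_j)$ for the canonical basis, $\norm\cdot$ and $\norm\cdot_F$ for the operator and Frobenius norms, and $\norm\cdot_{L^p}$ for the $L^p$ norm of a random variable. The letters $C,c$ denote positive universal constants that may change from line to line.

\subsubsection*{Gaussian processes}
All suprema below can be restricted to countable sets.
\begin{prop}\label{gauss}
\begin{enumerate}[a)]
\item {\rm (Sudakov--Fernique inequality with means, \cite{Vi}.)} If $(G_s)$, $(H_s)$ are centered Gaussian processes with $\E(G_s-G_{s'})^2\le\E(H_s-H_{s'})^2$ for all $s,s'$, then for any deterministic $(m_s)$ we have $\E\sup_s(G_s+m_s)\le\E\sup_s(H_s+m_s)$.
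\item {\rm \cite[Theorem~5.6]{BLM}.} If $U$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\P(U>\E U+Ls)\le e^{-s^2/2}$, $s\ge0$.
\end{enumerate}
\end{prop}
We use two standard consequences of symmetry and of part~$(b)$. For a centered Gaussian process, any index $s_0$ and any $p\ge1$,
\begin{equation}\label{kahane}
\E\sup_s|G_s|\le\E|G_{s_0}|+2\E\sup_sG_s,\qquad
\Big\|\sup_s|G_s|\Big\|_{L^p}\le C\sqrt p\ \E\sup_s|G_s| .
\end{equation}
The second inequality applies in particular to any seminorm of a centered Gaussian vector.

Let $\tilde\rho_n$ be the empirical measure of $Z$, and let $\gamma_1,\dots,\gamma_n$ be independent standard Gaussian variables, independent of everything else. For a class $\mathcal H$ of functions, set
$$
\mathcal D(\mathcal H):=\sup_{h\in\mathcal H}\Big|\int h\,d(\rho-\tilde\rho_n)\Big|,\qquad
\mathcal G(\mathcal H):=\E_\gamma\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\gamma_ih(Z_i).
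$$
Symmetrization \cite[Lemmas~4.5 and~6.3]{LT} bounds $\norm{\mathcal D(\mathcal H)}_{L^p}$ by $\sqrt{2\pi}$ times the $L^p$ norm of $\sup_h|n^{-1}\sum_i\gamma_ih(Z_i)|$. Fix $h_0\in\mathcal H$. Treating $h_0$ and $\mathcal H-h_0$ separately and using \eqref{kahane}, we obtain
\begin{align}
\E\,\mathcal D(\mathcal H)&\le n^{-1/2}\norm{h_0(Z_1)}_{L^2}+2\sqrt{2\pi}\ \E\,\mathcal G(\mathcal H),\label{sym1}\\
\norm{\mathcal D(\mathcal H)}_{L^p}&\le C\sqrt p\,\big(n^{-1/2}\norm{h_0(Z_1)}_{L^{2p}}+\norm{\mathcal G(\mathcal H)}_{L^p}\big),\qquad p\ge1.\label{symp}
\end{align}
By conditioning, both bounds remain valid if $(\mathcal H,h_0)$ is random and independent of $Z$.

\subsubsection*{SGM dynamics}
At step $t$ the algorithm receives a batch $Z^{(t)}=(X_i^{(t)},Y_i^{(t)})_{1\le i\le k}$ with law $\rho^{\otimes k}$, where $k\ge1$. The joint law of $Z,Z^{(0)},\dots,Z^{(T-1)}$ is arbitrary. Given $\lambda>0$, a gradient step on the average loss of the batch plus $\frac\lambda2(\norm v_F^2+\norm w_F^2)$ reads
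\begin{equation}\label{sgm}
\begin{cases}
V(t+1)=(1-\lambda\eta_V(t))V(t)-\eta_V(t)G_V(t),\\
W(t+1)=(1-\lambda\eta_W(t))W(t)-\eta_W(t)G_W(t),
\end{cases}
\end{equation}
where
$$
G_V(t)=\frac1k\sum_{i=1}^kX_i^{(t)}\big(\Sigma_iW(t)g_i\big)^\top,\qquad
G_W(t)=\frac1k\sum_{i=1}^k\sigma\big(V(t)^\top X_i^{(t)}\big)g_i^\top,
$$
with $\Sigma_i={\rm Diag}(\sigma'(V(t)^\top X_i^{(t)}))$ and $g_i=\nabla_1l(f(X_i^{(t)},V(t),W(t)),Y_i^{(t)})$. As in \cite{NP}, we consider two regimes, both with $\eta_V=\eta$. Either the \emph{output layer is frozen}, i.e.\ $\eta_W=0$ and $W(t)=w$ is deterministic, or \emph{both layers are trained}, i.e.\ $\eta_W=\eta$.

\begin{assumption}\label{A1}
\begin{itemize}
\item The distribution $\rho$ is supported in $\{|x|\le1,\ |y|\le1\}$.
\item The loss $l$ is $\mathcal C^1$, is $1$-Lipschitz in its first variable, and $l(y,y)=0$ for $|y|\le1$.
\item The activation $\sigma$, which acts componentwise, is $\mathcal C^1$ and $1$-Lipschitz, with $\sigma(0)=0$.
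\item The learning rates are deterministic, with $0\le\eta(t)\le1/\lambda$.
\item The entries of $V(0)$ and, unless it is frozen, of $W(0)$ are centered Gaussian with variances $2/d$ and $2/\dout$ respectively (He initialization). They are independent of each other and of the data.
\end{itemize}
\end{assumption}
This is Assumption~1 of \cite{NP}, except that we drop the Lipschitz condition in the label, and state that the initialization is independent of the data. The latter point is discussed after Proposition~\ref{upper}. Some results use the following additional condition.

\begin{assumption}\label{A2}
The loss is radial: $l(u,y)=\varphi(|u-y|)$, where $\varphi$ is nondecreasing and $1$-Lipschitz.
\end{assumption}
Our upper bounds use the derivatives only through $|\sigma'|\le1$, $|\nabla_1l|\le1$ and, under Assumption~\ref{A2}, $\ip{\nabla_1l(u,y)}{u-y}\ge0$. They therefore also hold for the ReLU activation and the loss $|u-y|$, with the usual conventions at the kinks. Finally, we set
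$$
a_t:=1-\lambda\eta(t),\quad \Lambda_t:=\prod_{s<t}a_s,\quad P_t:=\prod_{s<t}(a_s+\eta(s)),\quad \tau_t:=\sum_{s<t}\eta(s),\quad \omega:=\sqrt{1+d/\dout}.
$$

\section{SGM moment bounds}\label{s3}
We compare the weights with those produced by the regularization alone, by letting
$$
A(t):=V(t)-\Lambda_tV(0),\qquad B(t):=W(t)-\Lambda_tW(0).
$$
\begin{prop}\label{mom}
Let Assumption~\ref{A1} hold.
\begin{enumerate}[a)]
\item If the output layer is frozen, then $\norm{A(T)}_F\le\norm w(1-\Lambda_T)/\lambda$.
\item If both layers are trained, then for all $p\ge1$,
$$
\big\|\,\norm{A(T)}_F+\norm{B(T)}_F\big\|_{L^p}\le C\sqrt p\,\omega\,(P_T-\Lambda_T).
$$
\end{enumerate}
\end{prop}
\begin{Proof}
Let $\beta_t:=k^{-1}\sum_i|V(0)^\top X_i^{(t)}|$. Since $\E|V(0)^\top x|^2=2|x|^2$, conditioning on the data and using \eqref{kahane} gives $\norm{\beta_t}_{L^p}\le C\sqrt p$. Moreover,
\begin{equation}\label{grad}
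\norm{G_V(t)}_F\le\norm{W(t)},\qquad
\norm{G_W(t)}_F\le\min\big(\norm{V(t)}_F,\ \norm{A(t)}_F+\Lambda_t\beta_t\big).
\end{equation}
$a)$ By \eqref{sgm} and \eqref{grad}, in both regimes we have
\begin{equation}\label{Arec}
\norm{A(t+1)}_F\le a_t\norm{A(t)}_F+\eta(t)\norm{W(t)}.
\end{equation}
The claim follows by induction from $A(0)=0$.

\noindent
$b)$ Since $\norm{W(t)}\le\Lambda_t\norm{W(0)}+\norm{B(t)}_F$, the sum $N_t:=\norm{A(t)}_F+\norm{B(t)}_F$ satisfies
$$
N_{t+1}\le(a_t+\eta(t))N_t+\eta(t)\Lambda_t\big(\norm{W(0)}+\beta_t\big),\qquad N_0=0.
$$
We have $\E\norm{W(0)}\le\sqrt{2/\dout}\,(\sqrt d+\sqrt{\dout})\le2\omega$ by \cite[Theorem~7.3.1]{Ve}, so the last bracket has $L^p$ norm at most $C\sqrt p\,\omega$. We conclude by induction, because
$P_{t+1}-\Lambda_{t+1}=(a_t+\eta(t))(P_t-\Lambda_t)+\eta(t)\Lambda_t$.
\end{Proof}

For radial losses the product $P_T$ can be removed. Homogeneity of the activation is a known way to control weight norms along the SGM, see e.g.\ \cite{WM}. Part~$(a)$ below uses only the linearity of the network in $w$.
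\begin{prop}\label{mom2}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $\lambda\le1$ and both layers trained, and let $p\ge1$.
\begin{enumerate}[a)]
\item If $\eta(t)\le\lambda^3/8$ for all $t$, then
$$
\big\|\,\norm{W(T)}_F^2+\lambda^2\norm{A(T)}_F^2\big\|_{L^p}\le CpK_1,\qquad K_1:=\lambda^{-1}+d\,e^{-\lambda\tau_T/2}.
$$
\item If $\sigma(s)=s\sigma'(s)$ for all $s$, as for the ReLU, and $\eta(t)\le\lambda/2$ for all $t$, then
$$
\big\|\,\norm{W(T)}_F^2+\norm{V(T)}_F^2\big\|_{L^p}\le CpK_2,\qquad K_2:=\lambda^{-1}+(d+\din)e^{-\lambda\tau_T/2}.
$$
\end{enumerate}
\end{prop}
\begin{Proof}
Write $\eta=\eta(t)$. Under Assumption~\ref{A2} we have $\ip{\nabla_1l(u,y)}u\ge\ip{\nabla_1l(u,y)}y\ge-1$ for $|y|\le1$. Hence
$$
\ip{W(t)}{G_W(t)}=\frac1k\sum_{i=1}^k\big\langle f(X_i^{(t)},V(t),W(t)),g_i\big\rangle\ge-1.
$$
Expanding the square in \eqref{sgm} and using $0\le a_t\le1$, we get
\begin{equation}\label{Wrec}
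\norm{W(t+1)}_F^2\le a_t\norm{W(t)}_F^2+2\eta+\eta^2\norm{G_W(t)}_F^2.
\end{equation}
$a)$ By \eqref{grad} and $\eta\le\lambda^3/8$, the last term is at most $\eta\lambda^3\norm{A(t)}_F^2/4+\eta\beta_t^2$. Since $a_t+\lambda\eta=1$, \eqref{Arec} and convexity give
$$
\lambda^2\norm{A(t+1)}_F^2\le a_t\lambda^2\norm{A(t)}_F^2+\lambda\eta\norm{W(t)}_F^2 .
$$
Therefore $H_t:=\norm{W(t)}_F^2+\lambda^2\norm{A(t)}_F^2/2$ satisfies
$$
H_{t+1}\le(1-\lambda\eta/2)H_t+\eta(2+\beta_t^2).
$$
By induction $\norm{H_T}_{L^p}\le e^{-\lambda\tau_T/2}\norm{H_0}_{L^p}+Cp/\lambda$, and $\norm{H_0}_{L^p}\le Cpd$ by \eqref{kahane}.

\noindent
$b)$ Here $\ip{V(t)}{G_V(t)}=\ip{W(t)}{G_W(t)}$, so \eqref{Wrec} also holds with $V$ in place of $W$. By \eqref{grad}, $H_t:=\norm{V(t)}_F^2+\norm{W(t)}_F^2$ satisfies
$H_{t+1}\le(a_t+\eta^2)H_t+4\eta\le(1-\lambda\eta/2)H_t+4\eta$.
We conclude as before, with $\norm{H_0}_{L^p}\le Cp(d+\din)$.
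\end{Proof}

\section{Gaussian complexity bounds}\label{s4}
In this section the sample $Z$ and two reference matrices $\bar v$, $\bar w$ are fixed. We set
$$
\phi_i(A):=\sigma\big((\bar v+A)^\top X_i\big)\in\real^d,\qquad \alpha^2:=\frac1n\sum_{i=1}^n|\bar v^\top X_i|^2,
$$
and we denote by $\bar v_j$, $A_j$ the columns of $\bar v$, $A$. To reach \eqref{main}, we need a second-moment form of the estimates of \cite{VSS,DG,LX} without logarithmic factors. Its proof uses the rescaling of the activation from \cite{VSS}, and a peeling argument for each neuron as in \cite{LX}.

\begin{lemma}\label{hidden}
If $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$ and $|X_i|\le1$, then for all $R\ge0$,
$$
\E_\gamma\sup_{\norm A_F\le R}\Big|\sum_{i=1}^n\gamma_i\phi_i(A)\Big|^2\le Cn(R+\alpha)^2 .
$$
\end{lemma}
\begin{Proof}
For $a\in\real^{\din}$, let $S(a):=n^{-1/2}\sum_i\gamma_i\sigma(\ip a{X_i})$ and $L(a):=n^{-1/2}\sum_i\gamma_i\ip a{X_i}$. Note that $\E\sup_{|a|\le r}L(a)\le r$.

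We first show that $\Xi:=\sup_{a\ne0}|S(a)|/|a|$ satisfies $\norm\Xi_{L^2}\le C$. Let $\Psi$ be the set of $1$-Lipschitz functions on $[-1,1]$ that vanish at $0$. It contains $s\mapsto\pm\sigma(rs)/r$ for all $r>0$, hence
$$
\Xi\le\sup_{\psi\in\Psi,\,|a|\le1}G_{\psi,a},\qquad G_{\psi,a}:=n^{-1/2}\sum_i\gamma_i\psi(\ip a{X_i}).
$$
By \cite{KT}, for each integer $m\ge0$ the set $\Psi$ has a partition into at most $\exp(C2^m)$ cells of diameter at most $2^{-m}$ in the uniform norm. Attach a new independent standard Gaussian variable to each cell of each partition. Let $g_m(\psi)$ be the variable of the cell of level $m$ that contains $\psi$, and let $H_\psi:=\sum_{m\ge0}2^{1-m}g_m(\psi)$. Then
$$
\E\sup_\psi H_\psi\le C\sum_{m\ge0}2^{-m}2^{m/2}\le C.
$$
If $2^{-m}<\norm{\psi-\psi'}_\infty\le2^{1-m}$, then $\psi,\psi'$ lie in different cells of level $m$. As $\Psi$ has diameter $2$, it follows that $\E(H_\psi-H_{\psi'})^2\ge\norm{\psi-\psi'}_\infty^2$ for all $\psi,\psi'$. Thus the increments of $G_{\psi,a}$ are dominated by those of $\sqrt2(H_\psi+L(a))$. Proposition~\ref{gauss}-$(a)$ gives $\E\,\Xi\le C$, and \eqref{kahane} gives $\norm\Xi_{L^2}\le C$.

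Next, fix $j$ and let $\alpha_j^2:=n^{-1}\sum_i\ip{\bar v_j}{X_i}^2$, so that $\sum_j\alpha_j^2=\alpha^2$. We claim that
\begin{equation}\label{shift}
|S(\bar v_j+a)-S(a)|\le5|a|+\alpha_j(6+\Xi_j),\qquad a\in\real^{\din},
\end{equation}
for some $\Xi_j\ge0$ with $\E\,\Xi_j^2\le2$. The left-hand side vanishes if $\alpha_j=0$. Otherwise, for an integer $m\ge1$, let $U_m$ be its supremum over $|a|\le m\alpha_j$. The process $S(\bar v_j+a)-S(a)$ has variance at most $\alpha_j^2$, and its increments are dominated by those of $2L(a)$. Hence $U_m$ is $\alpha_j$-Lipschitz in $\gamma$, and $\E U_m\le(1+4m)\alpha_j$ by \eqref{kahane}. By Proposition~\ref{gauss}-$(b)$, the variable $\Xi_j:=\sup_{m\ge1}(U_m/\alpha_j-1-5m)_+$ satisfies
$$
\P(\Xi_j>s)\le\sum_{m\ge1}e^{-(m+s)^2/2}\le e^{-s^2/2},\qquad s\ge0.
$$
Choosing $m$ with $|a|\le m\alpha_j\le|a|+\alpha_j$ proves \eqref{shift}.

The $j$-th coordinate of $n^{-1/2}\sum_i\gamma_i\phi_i(A)$ is $S(\bar v_j+A_j)$. For $\norm A_F\le R$, the norm of this vector is therefore at most $(\Xi+5)R+\big(\sum_j\alpha_j^2(6+\Xi_j)^2\big)^{1/2}$, whose $L^2$ norm is at most $C(R+\alpha)$.
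\end{Proof}

Let $\mathcal H_{R,R'}$ be the class of functions
$$
(x,y)\mapsto l(f(x,\bar v+A,\bar w+B),y),\qquad\norm A_F\le R,\quad\norm B_F\le R',
$$
and let $h_0$ be its element with $A=0$, $B=0$. The next result shows that the factor $\sqrt{\dout}$ multiplies only the displacement of the output layer, and is absent for radial losses.

\begin{prop}\label{comp}
Let Assumption~\ref{A1} hold.
\begin{enumerate}[a)]
\item We have
$$
\mathcal G(\mathcal H_{R,R'})\le\min\bigg(\frac{R\norm{\bar w}_F+C\sqrt{\dout}\,R'(R+\alpha)}{\sqrt n},\ R\norm{\bar w}+R'(R+\alpha)\bigg).
$$
\item If Assumption~\ref{A2} holds and $\bar w=0$, then $\mathcal G(\mathcal H_{R,R'})\le CR'(R+\alpha)/\sqrt n$.
\end{enumerate}
\end{prop}
\begin{Proof}
$a)$ The second bound follows from $|h(Z_i)-h_0(Z_i)|\le R\norm{\bar w}+R'(R+|\bar v^\top X_i|)$. For the first one we use vector contraction, as in \cite{BM,Ma}. Let $\Gamma_1,\dots,\Gamma_n$ be independent standard Gaussian vectors in $\real^{\dout}$. Since $l(\cdot,y)$ is $1$-Lipschitz, Proposition~\ref{gauss}-$(a)$ gives
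$$
n\mathcal G(\mathcal H_{R,R'})\le\E\sup_A\sum_i\ip{\Gamma_i}{\bar w^\top\phi_i(A)}+\E\sup_{A,B}\sum_i\ip{\Gamma_i}{B^\top\phi_i(A)}=:I_1+I_2.
$$
Let $\bar w_j$ be the $j$-th row of $\bar w$, and let $\mu>0$. Adding $\mu(R^2-\sum_j|A_j|^2)\ge0$ separates the neurons, and Proposition~\ref{gauss}-$(a)$ then removes the activation:
\begin{align*}
I_1&\le\mu R^2+\sum_j\E\sup_{a\in\real^{\din}}\Big(|\bar w_j|\sum_i\gamma_i\sigma(\ip{\bar v_j+a}{X_i})-\mu|a|^2\Big)\\
&\le\mu R^2+\sum_j\E\sup_{a\in\real^{\din}}\Big(|\bar w_j|\sum_i\gamma_i\ip a{X_i}-\mu|a|^2\Big)
\le\mu R^2+\frac{n\norm{\bar w}_F^2}{4\mu}.
\end{align*}
Optimizing over $\mu$ yields $I_1\le\sqrt n\,R\norm{\bar w}_F$. By the Cauchy--Schwarz inequality and Lemma~\ref{hidden},
$$
I_2\le R'\bigg(\sum_{r=1}^{\dout}\E\sup_A\Big|\sum_i\Gamma_{i,r}\phi_i(A)\Big|^2\bigg)^{1/2}\le C\sqrt{n\dout}\,R'(R+\alpha).
$$
$b)$ Proposition~\ref{gauss}-$(a)$ allows us to replace $\varphi$ with the identity. We use the classical formula $|u|=\sqrt{\pi/2}\ \E_\Gamma|\ip\Gamma u|$, where $\Gamma$ is a single standard Gaussian vector in $\real^{\dout}$. Since $\E_\Gamma|B\Gamma|^2=\norm B_F^2\le R'^2$, letting $b$ play the role of $B\Gamma$ we find, for any $\mu>0$,
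\begin{align*}
\sqrt{2/\pi}\ n\mathcal G(\mathcal H_{R,R'})
&\le\mu R'^2+\E_\Gamma\E_\gamma\sup_{A,\ b\in\real^d}\Big(\sum_i\gamma_i\big|\ip b{\phi_i(A)}-\ip\Gamma{Y_i}\big|-\mu|b|^2\Big)\\
&\le\mu R'^2+\E_\gamma\sup_{A,\ b\in\real^d}\Big(\sum_i\gamma_i\ip b{\phi_i(A)}-\mu|b|^2\Big)\\
&=\mu R'^2+\frac1{4\mu}\E_\gamma\sup_A\Big|\sum_i\gamma_i\phi_i(A)\Big|^2 .
\end{align*}
The second line is Proposition~\ref{gauss}-$(a)$ for fixed $\Gamma$. It remains to apply Lemma~\ref{hidden} and to optimize over $\mu$.
\end{Proof}

\section{Dependent samples}\label{s5}
We now bound \eqref{gen} for an arbitrary joint law of the sample and the training batches.
\begin{prop}\label{upper}
Let Assumption~\ref{A1} hold.
\begin{enumerate}[a)]
\item If the output layer is frozen at $w$, then
\begin{equation}\label{upa}
\E|\gen|\le\frac1{\sqrt n}\Big(1+\sqrt2\,\Lambda_T\norm w+2\sqrt{2\pi}\,\norm w\,\norm w_F\frac{1-\Lambda_T}\lambda\Big).
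\end{equation}
\item If both layers are trained, then
\begin{equation}\label{upb}
\E|\gen|\le\frac C{\sqrt n}+C\Big(1+\frac d{\dout}\Big)P_T(P_T-\Lambda_T)\min\bigg(1,\sqrt{\frac{\dout}n}\bigg).
\end{equation}
\end{enumerate}
In both cases, for any $\zeta\in(0,1)$, with probability at least $1-\zeta$ the error $|\gen|$ is at most $C\log^{3/2}(3/\zeta)$ times the right-hand side.
\end{prop}
\begin{Proof}
Let $p:=\log(3/\zeta)>1$. By Markov's inequality, a random variable exceeds $e$ times its $L^p$ norm with probability at most $\zeta/3$. We take $\bar v=\Lambda_TV(0)$, and note that $|l(u,y)|\le1+|u|$ for $|y|\le1$.

\noindent
$a)$ Let $\bar w=w$ and $R=\norm w(1-\Lambda_T)/\lambda$. The class $\mathcal H_{R,0}$ is independent of $Z$, and $|\gen|\le\mathcal D(\mathcal H_{R,0})$ by Proposition~\ref{mom}-$(a)$. We have $\mathcal G(\mathcal H_{R,0})\le R\norm w_F/\sqrt n$ by Proposition~\ref{comp}-$(a)$, and $|h_0(Z_1)|\le1+\Lambda_T\norm w\,|V(0)^\top X_1|$. Hence \eqref{sym1} gives \eqref{upa}, and \eqref{symp} gives the deviation bound.

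\noindent
$b)$ Let $\bar w=\Lambda_TW(0)$ and $R=C\sqrt p\,\omega(P_T-\Lambda_T)$. For $C$ large enough, Proposition~\ref{mom}-$(b)$ shows that $|\gen|\le\mathcal D(\mathcal H_{R,R})$ with probability at least $1-\zeta/3$. Since $\norm{\bar w}_F\le\sqrt{\dout}\norm{\bar w}$, Proposition~\ref{comp}-$(a)$ yields
$$
\mathcal G(\mathcal H_{R,R})\le C\min\big(1,\sqrt{\dout/n}\big)\,R\,(R+\norm{\bar w}+\alpha).
$$
By \eqref{kahane}, applied conditionally on $Z$, the $L^p$ norms of $\norm{\bar w}$ and $\alpha$ are at most $C\sqrt p\,\omega\Lambda_T$. Thus
$$
\norm{\mathcal G(\mathcal H_{R,R})}_{L^p}\le Cp\,\omega^2P_T(P_T-\Lambda_T)\min\big(1,\sqrt{\dout/n}\big).
$$
Given $V(0)$ and $X_1$, the vector $f(X_1,\bar v,\bar w)$ is centered Gaussian, with second moment at most $2|V(0)^\top X_1|^2$. Two applications of \eqref{kahane} give $\norm{h_0(Z_1)}_{L^{2p}}\le Cp$. The deviation bound now follows from \eqref{symp} and Markov's inequality. Integrating it over $\zeta\in(0,1)$ gives \eqref{upb}.
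\end{Proof}

In the frozen-layer experiment of \cite[Section~6]{NP} we have $\din=100$, $\dout=1$, $\norm w_F=1$, $\lambda=0.1$, $\eta=0.01$ and $T=300$. There \eqref{upa} is less than $15.1/\sqrt n$. The bound of \cite{NP} is about $28.1/\sqrt n$ under independence, and of order $n^{-1/101}$ without it.

The rate in $n$ does not rely on the independence between the initialization and the data. Indeed, \eqref{grad} gives $\norm{V(T)}_F+\norm{W(T)}_F\le P_T(\norm{V(0)}_F+\norm{W(0)}_F)$. The proof of $(b)$, with $\bar v=0$, $\bar w=0$ and $R=C\sqrt{p(\din+d)}\,P_T$, then involves only a deterministic class. It gives \eqref{upb} with the coefficient $(\din+d)P_T^2$ of \eqref{old} in front of the minimum.

\begin{prop}\label{uniform}
Let Assumptions~\ref{A1} and~\ref{A2} hold, with $\lambda\le1$ and both layers trained.
\begin{enumerate}[a)]
\item If $\eta(t)\le\lambda^3/8$ for all $t$, then
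$$
\E|\gen|\le\frac C{\sqrt n}\Big(\frac1{\lambda^2}+\frac d\lambda e^{-\lambda\tau_T/2}\Big).
$$
\item If $\sigma(s)=s\sigma'(s)$ for all $s$ and $\eta(t)\le\lambda/2$ for all $t$, then
$$
\E|\gen|\le\frac C{\sqrt n}\Big(\frac1\lambda+(d+\din)e^{-\lambda\tau_T/2}\Big).
$$
\end{enumerate}
The deviation statement of Proposition~\ref{upper} also holds for these bounds.
\end{prop}
\begin{Proof}
We argue as for Proposition~\ref{upper}-$(b)$, with $\bar w=0$, so that $|h_0|\le1$. In case $(a)$, take $\bar v=\Lambda_TV(0)$, $R'=C\sqrt{pK_1}$ and $R=R'/\lambda$. In case $(b)$, take $\bar v=0$ and $R=R'=C\sqrt{pK_2}$. By Proposition~\ref{mom2}, $|\gen|\le\mathcal D(\mathcal H_{R,R'})$ with probability at least $1-\zeta/3$. Since $K_1,K_2\ge1$ and $\norm\alpha_{L^p}\le C\sqrt p$, Proposition~\ref{comp}-$(b)$ bounds $\norm{\mathcal G(\mathcal H_{R,R'})}_{L^p}$ by $CpK_1/(\lambda\sqrt n)$ and by $CpK_2/\sqrt n$ respectively. We conclude by \eqref{symp}.
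\end{Proof}
For a constant learning rate, these bounds decrease in $T$ to limits that involve none of $\din$, $d$, $\dout$. We do not claim that the powers of $\lambda$ in Proposition~\ref{uniform} are optimal.

\section{Lower bounds}\label{s6}
In this section both layers are trained. We begin with four observations.

First, if $\epsilon_1,\dots,\epsilon_n$ are i.i.d.\ symmetric variables in $\{-1,0,1\}$ with $\P(\epsilon_1\ne0)=q$, then H\"older's inequality $\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}$, applied to their sum $S$, gives
\begin{equation}\label{khin}
\E\Big|\frac1n\sum_{i=1}^n\epsilon_i\Big|\ge\frac q{\sqrt{1+3nq}}.
\end{equation}

Second, take $X=0$, $Y$ uniform on $\{\pm e_1\}$ and $l(u,y)=\ip{y-u}{e_1}/\sqrt2$. The network output vanishes, so \eqref{khin} shows that for any choice of batches
\begin{equation}\label{triv}
\E|\gen|\ge c/\sqrt n .
\end{equation}

Third, the condition $l(y,y)=0$ can be enforced by replacing a function $l^0$ with
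\begin{equation}\label{center}
l(u,y):=l^0(u,y)-l^0(y,y).
\end{equation}
This leaves the dynamics unchanged, and adds to $\gen$ a centered function of $Z$.

Fourth, let $\dout\ge100$ and $m:=\lfloor\dout/100\rfloor$. There are unit vectors $\xi_b\in\{\pm\dout^{-1/2}\}^{\dout}$, indexed by $b\in\{\pm1\}^m$, such that
\begin{equation}\label{code}
|\ip{\xi_b}{\xi_{b'}}|\le1/5,\qquad b\ne b'.
\end{equation}
Indeed, by Hoeffding's inequality, independent uniform choices fail with probability at most $4^me^{-\dout/50}<1$.

\begin{prop}\label{lower}
Let $n,\din,d,\dout\ge1$ and $\lambda>0$, and assume that $0\le\eta(t)\le1/(1+\lambda)$ and $\tau_T\ge1$. There exist $\rho$, $l$, $\sigma$ and training batches satisfying Assumption~\ref{A1} for which
$$
\E|\gen|\ge\frac c{\sqrt n}+c\Big(1+\frac d{\dout}\Big)P_T^2\min\bigg(1,\sqrt{\frac{\dout}n}\bigg).
$$
Together with Proposition~\ref{upper}-$(b)$, this proves \eqref{main}.
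\end{prop}
\begin{Proof}
By \eqref{triv}, it suffices to obtain the second term. We take $\sigma(s)=s$, and we use the same batch of size $k=1$ at every step. Let $M:=\omega^2P_T^2$ and $Q_T:=\prod_{t<T}(a_t-\eta(t))$. Then
$$
0\le Q_T\le\Lambda_T\le P_T\prod_{t<T}(1+\eta(t))^{-1}\le P_T/2 .
$$

\noindent
\emph{Step 1: training in a fixed direction.} Suppose that the training input is $e_1$ and that $\nabla_1l=-\xi$ at every step, for a fixed unit vector $\xi$. Let $F_\xi:=f(e_1,V(T),W(T))$. The vectors $v_t:=V(t)^\top e_1$ and $w_t:=W(t)\xi$ satisfy
$$
v_{t+1}=a_tv_t+\eta(t)w_t,\qquad W(t+1)=a_tW(t)+\eta(t)v_t\xi^\top .
$$
Hence $v_T+w_T=P_T(v_0+w_0)$ and $v_T-w_T=Q_T(v_0-w_0)$, so that
$$
\ip{F_\xi}\xi=\ip{v_T}{w_T}=\tfrac14\big(P_T^2|v_0+w_0|^2-Q_T^2|v_0-w_0|^2\big).
$$
Since $\E|v_0\pm w_0|^2=2\omega^2$, we get
\begin{equation}\label{signal}
\E\ip{F_\xi}\xi\ge3M/8,\qquad\E|\ip{F_\xi}\xi|\le5M/8,\qquad\E|v_T|\le\sqrt2\,\omega P_T .
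\end{equation}
Let $\Pi:=I-\xi\xi^\top$. Then $\Pi F_\xi=\Lambda_T(W(0)\Pi)^\top v_T$, and $W(0)\Pi$ is independent of $(v_0,w_0)$. Given $(v_0,w_0)$, the vector $\Pi F_\xi$ is therefore centered Gaussian with covariance $2\Lambda_T^2|v_T|^2\Pi/\dout$. If $\dout\ge100$, then \eqref{code}, \eqref{signal} and the usual bound on the maximum of $2^m$ Gaussian variables give
\begin{equation}\label{noise}
\E\max_{b'\ne b}\ip{F_{\xi_b}}{\xi_{b'}}\le\frac M8+\Lambda_T\sqrt{\frac2{\dout}}\ \E|v_T|\sqrt{2m\log2}\le\frac M8+M\sqrt{\frac{2\log2}{100}}\le\frac M4 .
\end{equation}

\noindent
\emph{Step 2: the bound $cM/\sqrt n$.} Let $X$ be uniform on $\{0,e_1\}$, $Y=0$, $l(u,y)=\ip{y-u}{e_1}$ and $Z^{(t)}=Z_1$. Let $N$ be the number of indices $i$ with $X_i=e_1$. On the event $\{X_1=e_1\}$ we have $|\gen|=|\ip{F_{e_1}}{e_1}|\,|N/n-1/2|$, where $F_{e_1}$ depends only on the initialization. By symmetry, \eqref{khin} and \eqref{signal}, $\E|\gen|\ge cM/\sqrt n$. This settles the case $\dout<100$.

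\medskip\noindent
\emph{Step 3: the case $\dout\ge100$.} For $b\in\{\pm1\}^m$ and $1\le j\le m$, consider the $1$-Lipschitz functions
$$
h_b(u):=\ip u{\xi_b},\qquad h_j(u):=\frac12\Big(\max_{b:\,b_j=1}\ip u{\xi_b}-\max_{b:\,b_j=-1}\ip u{\xi_b}\Big).
$$
We have $2b_jh_j(u)\ge\ip u{\xi_b}-\max_{b'\ne b}\ip u{\xi_{b'}}$, so $\E[b_jh_j(F_{\xi_b})]\ge M/16$ by \eqref{signal} and \eqref{noise}. After mollifying $h_j$, we may assume that it is smooth and $1$-Lipschitz, with
\begin{equation}\label{decode}
\E[b_jh_j(F_{\xi_b})]\ge M/32\qquad\text{for all }b,j.
\end{equation}

Let $X=e_1$. A label is a pair $(\iota,\epsilon)$, where $\epsilon$ is a uniform sign independent of $\iota$, and $\iota$ is uniform on $\{1,\dots,m\}$ with probability $1/2$ and uniform on $\{\pm1\}^m$ otherwise. We identify the labels with distinct points of the unit ball and set $l^0(u,(\iota,\epsilon)):=-\epsilon h_\iota(u)$. We extend $l^0$ to all $y$ by means of smooth $[0,1]$-valued cutoffs with disjoint supports, and define $l$ by \eqref{center}. For every $u$, the mean of $l^0(u,Y)$ is zero.

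Write $Y_i=(\iota_i,\epsilon_i)$, let $\Delta_j:=n^{-1}\sum_i\epsilon_i\mathbf 1_{\{\iota_i=j\}}$, and let $b_j^*$ be the sign of $\Delta_j$, with ties broken by independent fair coins. By symmetry, $b^*$ is uniform on $\{\pm1\}^m$. Let $\Omega_0$ be an event of probability $1/4$, independent of all of the above. On $\Omega_0$, the training label is $(b^*,1)$. Outside $\Omega_0$, it is an independent label conditioned not to be of the form $(b,1)$. Labels of this form have total mass $1/4$, so the training example has law $\rho$, as required.

On $\Omega_0$ the trained network outputs $F:=F_{\xi_{b^*}}$. Given $(\iota_i)_{i\le n}$, this vector is independent of the signs $\epsilon_i$ with $\iota_i\in\{\pm1\}^m$. Hence
$$
\E[\gen\mid\Omega_0]=\E\,\frac1n\sum_{i=1}^n\epsilon_ih_{\iota_i}(F)=\E\sum_{j=1}^m|\Delta_j|\,b_j^*h_j(F)\ge\frac M{32}\sum_{j=1}^m\E|\Delta_j|,
$$
where we applied \eqref{decode} conditionally on the data. By \eqref{khin} with $q=1/(2m)$, the last sum is at least $c\min(1,\sqrt{\dout/n})$. We conclude from $\E|\gen|\ge\E[\gen\mid\Omega_0]/4$.
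\end{Proof}

In Step~2 the loss is $1$-Lipschitz in each variable, which is the condition used in \cite{NP}, and the batch is a subset of $Z$. For bounded $\dout$, \eqref{main} therefore remains true under these two restrictions. We do not claim that it does so jointly in all parameters. The next result shows that the rate in $n$ and $\dout$ is unchanged, even for full-batch gradient descent.

\begin{prop}\label{GD}
Fix $d\ge1$, $\lambda>0$, $T\ge2$ and learning rates $0<\eta(t)<1/\lambda$. There is $c_0>0$, depending only on these parameters, with the following property. For all $n,\din,\dout\ge1$ there exist $\rho$, $l$, $\sigma$ satisfying Assumption~\ref{A1}, with $l$ jointly $1$-Lipschitz, such that training with $Z^{(t)}=Z$, $0\le t<T$, gives
$$
\E|\gen|\ge c_0\min\bigg(1,\sqrt{\frac{\dout}n}\bigg).
$$
\end{prop}
\begin{Proof}
By \eqref{triv} we may assume that $\dout\ge100$. The first gradient step will round the random initial output to a fine grid and record the sample in the remainder. The other steps will lead to a point at which the loss is correlated with the sample.

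Let $X=e_1$, and let $Y$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$. The mean $\Delta:=n^{-1}\sum_iY_i$ takes finitely many values, and $\sum_j|\Delta_j|\le1$. Choose an admissible $\sigma$ equal to $1$ on $[2,\infty)$. Let $\Omega_1$ be the event that all coordinates of $\Lambda_TV(0)^\top e_1$ exceed $2$. Its probability is positive and depends only on $d$ and $\Lambda_T$. On $\Omega_1$, by induction, $G_V(t)=0$ and $V(t)=\Lambda_tV(0)$. The output at time $t$ is then $F_t:=W(t)^\top(1,\dots,1)^\top$, and
\begin{equation}\label{Frec}
F_{t+1}=a_tF_t-\frac{d\,\eta(t)}n\sum_{i=1}^n\nabla_1l(F_t,Y_i).
\end{equation}
The vector $F_0$ has law $\mathcal N(0,2dI/\dout)$ and is independent of $\Omega_1$. Set
$$
\theta:=1/40,\qquad r:=\min(1,\theta\eta(T-1)/7),\qquad p_0:=\P\big(-r<\mathcal N(0,2d)<0\big).
$$
Choose $\varrho$ so large that $O:=\{u:-r<u_1<0,\ |u|<\varrho\}$ satisfies $\P(F_0\in O)\ge p_0/2$. Fix a smooth function $\chi:\real^{\dout}\to[0,1]$ supported in the unit ball, with $\chi(0)=1$ and $|\nabla\chi|\le2$.

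\medskip\noindent
\emph{Step 1: the targets.} We use cosets of a lattice, as in quantization index modulation \cite{CW}:
$$
\mathcal C_b:=\big\{u\in r\big(\xi_b+4\dout^{-1/2}\mathbb Z^{\dout}\big):\ u_1\ge2r\big\},\qquad b\in\{\pm1\}^m.
$$
Rounding a point to the coset moves it by at most $2r$. Rounding $u+5re_1$ thus shows that every $u$ with $u_1>-r$ is within distance $7r$ of each $\mathcal C_b$. By \eqref{code}, distinct vectors $\xi_b$ differ in at least $2\dout/5$ coordinates, so distinct sets $\mathcal C_b$ are at distance at least $2r\sqrt{2/5}>r$. The terms of
$$
\sum_bb_j\min\big(r/8,\ (r/2-{\rm dist}(u,\mathcal C_b))_+\big)
$$
therefore have disjoint supports, and the sum is $1$-Lipschitz. Mollifying at radius $r/8$ gives a smooth function that equals $b_jr/8$ on $\mathcal C_b$ and vanishes on $\{u_1\le r\}$. We add to it $\delta'u_j\chi_0(u)$, where $\chi_0$ is smooth, compactly supported in $\{u_1<r\}$, and equal to $1$ on $O$. For all small $\delta'>0$, the resulting function $h_j$ satisfies
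\begin{equation}\label{hj}
|h_j|\le1,\qquad|\nabla h_j|\le2,\qquad h_j=b_jr/8\ \text{ on }\mathcal C_b,\qquad\nabla h_j=\delta'e_j\ \text{ on }O.
\end{equation}
We define $l$ by \eqref{center} from
$$
l^0(u,y):=\psi_0(u)+\psi_1(u)-\theta\sum_{j=1}^m\big(\chi(2y-2e_j)-\chi(2y+2e_j)\big)h_j(u),
$$
where $\psi_0,\psi_1$ are smooth functions, constructed below, with $|\nabla\psi_0|\le\theta$ and $|\nabla\psi_1|\le12\theta$. The cutoffs in $y$ have disjoint supports. Hence $|\nabla_1l^0|\le15\theta$ and $|\nabla_2l^0|\le4\theta$, and $l$ is jointly Lipschitz with constant at most $38\theta<1$. The average gradient in \eqref{Frec} is the gradient of
\begin{equation}\label{emp}
\psi_0+\psi_1-\theta\sum_{j=1}^m\Delta_jh_j .
\end{equation}

\noindent
\emph{Step 2: rounding.} Let $U$ be the centered open cube of volume $1/2$. Let $\psi$ be a smooth function, compactly supported in $(-1/2,1/2)^{\dout}$ and equal to $|u|^2/2$ on $U$. For $\delta>0$, let $\mathcal Z$ be the finite set of $z\in\delta\mathbb Z^{\dout}$ with $z+\delta[-1/2,1/2]^{\dout}\subset O$, and set
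$$
\psi_0(u):=\frac{a_0\delta^2}{d\,\eta(0)}\sum_{z\in\mathcal Z}\psi\Big(\frac{u-z}\delta\Big),\qquad O_\delta:=\bigcup_{z\in\mathcal Z}(z+\delta U).
$$
As $\delta\to0$ we have $\sup|\nabla\psi_0|\to0$, and $\P(F_0\in O_\delta)\to\P(F_0\in O)/2$ because $F_0$ has a continuous density. Fix $\delta$ such that $|\nabla\psi_0|\le\theta$ and $\P(F_0\in O_\delta)\ge p_0/5$. If $F_0\in z+\delta U$ and $\nabla\psi_1(F_0)=0$, then \eqref{Frec}--\eqref{emp} give
$$
F_1=a_0z+d\,\eta(0)\theta\delta'\Delta=:u^{(1)}(z,\Delta).
$$
There are finitely many pairs $(z,\Delta)$, and $a_0>0$. We can thus fix $\delta'$ so small that the points $u^{(1)}(z,\Delta)$ are pairwise distinct and have first coordinate greater than $-r$.

\medskip\noindent
\emph{Step 3: steering.} For each pair $(z,\Delta)$ we choose vectors $g^{(t)}$ with $|g^{(t)}|\le\theta$, and set
$$
u^{(t+1)}:=a_tu^{(t)}-d\,\eta(t)g^{(t)},\qquad1\le t\le T-1.
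$$
For $t\le T-2$, we choose these vectors one after another, small enough to keep the first coordinate greater than $-r$, and such that all the points $u^{(t)}(z,\Delta)$, $1\le t\le T-1$, are distinct. Distinctness excludes only finitely many values at each choice. Since $7r\le\theta d\,\eta(T-1)$, Step~1 allows us to choose $g^{(T-1)}$ so that $u^{(T)}\in\mathcal C_b$, where $b_j=1$ if $\Delta_j\ge0$ and $b_j=-1$ otherwise.

To each point $u^*=u^{(t)}(z,\Delta)$, $1\le t\le T-1$, attach the vector
$$
q(u^*):=g^{(t)}(z,\Delta)-\nabla\psi_0(u^*)+\theta\sum_j\Delta_j\nabla h_j(u^*),
$$
which has norm at most $4\theta$, and let
$$
\psi_1(u):=\sum_{u^*}\ip{q(u^*)}{u-u^*}\,\chi\big((u-u^*)/\delta''\big).
$$
For small $\delta''>0$ the terms have disjoint supports, so $|\nabla\psi_1|\le12\theta$ and $\nabla\psi_1(u^*)=q(u^*)$. Thus the gradient of \eqref{emp} at $u^{(t)}(z,\Delta)$ equals $g^{(t)}(z,\Delta)$. Decreasing $\delta''$ if necessary, the event $\Omega_2:=\{F_0\in O_\delta\setminus{\rm Supp}\,\psi_1\}$ has probability at least $p_0/6$.

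On $\Omega_1\cap\Omega_2$ we have $F_t=u^{(t)}(z,\Delta)$ for $1\le t\le T$, hence $\Delta_jh_j(F_T)=|\Delta_j|r/8$ by \eqref{hj}. This event is independent of $Z$, and the mean of $l^0(u,Y)$ is $\psi_0(u)+\psi_1(u)$. Consequently
$$
\E|\gen|\ge\E\big[\gen\mathbf 1_{\Omega_1\cap\Omega_2}\big]\ge\P(\Omega_1)\,\frac{p_0}6\,\frac{\theta r}8\sum_{j=1}^m\E|\Delta_j|,
$$
and we conclude by \eqref{khin} with $q=1/m$.
\end{Proof}

\end{document}
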